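# Entropy Rates and the Direction of Time for Paths and Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Shannon entropy, the difficulty of forecasting a stationary sequence has a rate per unit of time, and this rate is the same forwards and backwards. We ask whether the same holds for the left and right entropies that Bonnier and Oberhauser derive from their scoring rules for paths, taking the untruncated squared norm as loss. We consider time series whose increments are stationary, satisfy a lower mixing bound, and have a bounded conditional exponential moment of order greater than two. We prove that both entropies have an exponential growth rate and that the two rates agree. If the increments lie on a line through the origin, the rate is given by Szegő's formula. Otherwise it equals the growth rate of the expected squared norm of the signature, so no forecast achieves a better rate than the constant path. A planar example shows that ergodicity cannot replace the mixing bound. For standard Brownian motion in dimension $n\ge2$, the entropy is asymptotic to $c_ne^{\lambda_nt}$ with $\lambda_n=n+\frac12+O(1/n)$, and the Bayes acts converge.

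## 1 Introduction

A scoring rule assigns to every law an entropy, namely the least expected loss that a forecaster can achieve. Bonnier and Oberhauser [1] constructed scoring rules for unparametrized paths, called *tracks*. They compare an outcome with a forecast by dividing the signature $\Phi$ of the outcome by the forecast. Since signatures do not commute, one can divide on either side, which gives two entropies $H^{\rm left}$ and $H^{\rm right}$. This article studies how they depend on the forecast horizon.

**Two Entropies and One Time Series.** Let $H_k^{\rm left}$ and $H_k^{\rm right}$ be the entropies of the first $k$ steps of a time series with stationary increments, for the untruncated squared-norm loss. *Do they have a growth rate, and does it depend on the side?* Changing the side amounts to reading the increments in the opposite order. The second half of the question therefore asks whether these entropies detect the direction of time.

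**The Answer.** Under the mixing and moment assumptions (A1) and (A2) of Section 2, the limit
$$h=\lim_{k\to\infty}\tfrac1k\log(1+H_k)$$
exists and is the same on both sides. The assumptions allow independent steps as well as many non-reversible Markov and hidden Markov models.

If the steps span at least two dimensions, then $1+H_k$ equals $\mathbb E\|\Phi\|^2$ up to a polynomial factor. The latter is the value obtained by forecasting that nothing moves. For a nonzero random walk on a line, by contrast, forecasting gains an exponential factor. The rate is therefore discontinuous. A standard Gaussian walk on $\mathbb R$ has $h=1$, but it has $h\ge2$ once time is added as a second coordinate, however small its scale.

Without (A1), the two sides can differ exponentially, even for an ergodic sequence of bounded steps.

**Corners Prevent Cancellation.** The difficulty is that a forecast is an arbitrary tensor series, so it can cancel a signature in many more ways than by retracing a path. We show that two straight pieces meeting at a corner, one of them of random length, suppress such cancellation. We then build approximate corners from polynomials in two steps of the time series. The result is a Harnack inequality that holds for all forecasts at once.

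**Outline.** Section 2 fixes the setting and treats steps on a line. Section 3 writes the expected loss as a Toeplitz form and proves the Harnack inequality. Section 4 contains the main theorem and the example with an arrow of time. Section 5 gives sharper results for Brownian motion. Appendix A proves an approximation lemma in one complex variable.

### 1.1 Related Work

The entropies come from [1, Definition 4.1], and [1, Corollary 4.4] shows that they coincide for reversible laws. We know of no earlier result on their growth, or on their comparison without reversibility.

In one dimension the minimization that defines the entropy is Szegő's extremal problem [2]. In higher dimensions, $\log(1+H)$ is the prediction entropy of a multi-Toeplitz operator in the sense of Popescu [3]; see also [4]. Those works study a fixed operator or noncommutative measure. We need lower bounds that are uniform along a sequence of operators generated by random products.

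The model for our main theorem is the theory of random matrix products, where irreducibility forces every vector to grow at the top rate [5, 6]. The device of inserting one of finitely many elements to avoid a bad direction is familiar from [7]. These finite-dimensional arguments use the compactness of projective space, which is not available here.

Finally, $\|\Phi\|^2$ is the diagonal of the signature kernel [8]. Upper bounds on signature moments appear in [9, 10, 11]. For Brownian motion in $\mathbb R^n$, the estimate of Boedihardjo and Geng [9, (3.2)] gives $\mathbb E\|\Phi\|^2\le e^{2nt}$. Theorem 5.1 characterizes the true exponent and locates it within $O(1/n)$.

## 2 Entropies of Tracks and Time Series

**Tensor Series.** Let $\mathcal H=\prod_{m\ge0}(\mathbb R^n)^{\otimes m}$, with unit $\mathbf 1$ and the Euclidean norm on each level. Let $\mathcal H^\star$ be the group of series with constant term $1$. For $x=(x_m)\in\mathcal H$ put
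$$\|x\|^2=\sum_m\|x_m\|^2,\qquad \|x\|_1=\sum_m\|x_m\|.$$
The first norm defines a Hilbert space $\mathcal F$, and the second a Banach algebra $\mathcal W$. We have $\|xy\|\le\|x\|_1\|y\|$ and $\|xy\|\le\|x\|\,\|y\|_1$.

We use two further facts. Reversing all words is an isometry that reverses products. An orthogonal projection of $\mathbb R^n$ induces an algebra homomorphism that does not increase either norm.

**Left and Right Entropy.** The signature of a track and its inverse both lie in $\mathcal W$. With the loss $x\mapsto\sum_{m\ge1}\|x_m\|^2$, the entropies of a random track $\mathbf X$ are given by
$$1+H^{\rm left}=\inf_{b\in\mathcal H^\star}\mathbb E\|b\,\Phi(\mathbf X)\|^2,\qquad 1+H^{\rm right}=\inf_{b\in\mathcal H^\star}\mathbb E\|\Phi(\mathbf X)\,b\|^2. \tag{1}$$
The inverse of a minimizer is called a *Bayes act*. Only $b\in\mathcal F$ give a finite loss.

**Time Series.** Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary sequence in $\mathbb R^n$. The piecewise linear track with steps $\xi_1,\dots,\xi_k$ has signature
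$$\Phi_k=e^{\xi_1}\cdots e^{\xi_k}.$$
We write $H_k^{\rm left}$ and $H_k^{\rm right}$ for its entropies, and $V_k=\mathbb E\|\Phi_k\|^2$. Taking $b=\mathbf 1$ in (1) gives $1+H_k\le V_k$ on either side. Our assumptions are as follows.

* **(A1)** There is $\varepsilon>0$ such that $\mathbb P(A\cap B)\ge\varepsilon\,\mathbb P(A)\mathbb P(B)$ for all $A\in\sigma(\xi_i:i\le0)$ and $B\in\sigma(\xi_i:i>0)$.
* **(A2)** There are $r>1$ and $M<\infty$ such that $\mathbb E[e^{2r|\xi_0|}\mid \xi_i,\ i\ne0]\le M$ almost surely.

Assumption (A1) is the condition $\psi'(1)>0$ of [12]. It says that the joint law of past and future dominates $\varepsilon$ times the product of their laws. It holds for independent steps, and for hidden Markov models with finitely many states and a strictly positive transition matrix. Assumption (A2) holds for bounded steps, and for the models just named if the steps have a finite exponential moment of some order greater than two. Both assumptions are unchanged when the sequence is reversed.

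**A Toy Example: Steps on a Line.** Write $\int_{\mathbb T}$ for the average over $\theta\in[0,2\pi]$. If $u$ is a unit vector and $\phi$ is a real power series, then $\|\phi(u)\|^2=\int_{\mathbb T}|\phi(e^{i\theta})|^2$. Szegő's theorem [2, Section 2.3] states that, for a continuous, positive, even weight $\varrho$,
$$\inf_{\phi(0)=1}\int_{\mathbb T}\varrho\,|\phi|^2=\exp\int_{\mathbb T}\log\varrho . \tag{2}$$
The infimum is over square-summable real power series.

**Proposition 2.1.** *Assume (A1) and (A2), and suppose that the steps lie in $\mathbb Ru$ for a unit vector $u$. Put $S_k=\langle\xi_1+\dots+\xi_k,u\rangle$. Then*
$$\log(1+H_k^{\rm left})=\log(1+H_k^{\rm right})=\int_{\mathbb T}\log\mathbb E e^{2S_k\cos\theta},$$
*and this quantity, divided by $k$, has a finite limit.*

*Proof.* Projecting onto $\mathbb Ru$ fixes $\Phi_k$, so in (1) we may take $b=\phi(u)$. This commutes with $\Phi_k=e^{S_ku}$, and (2) gives the formula. By (A1), the sequence $\varepsilon\,\mathbb Ee^{2S_k\cos\theta}$ is supermultiplicative for each $\theta$. Hence the integrand divided by $k$ converges. It lies between $-2\mathbb E|\xi_0|$ and $\log M$, so dominated convergence applies. ∎

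## 3 Structure of the Expected Loss

**Toeplitz Operators.** For $x\in\mathcal W$, let $L_x$ be left multiplication by $x$ on $\mathcal F$. Let $\mathcal T$ be the Banach space of operators
$$T=t_0I+\sum_{s\ge1}\big(L_{t_s}+L_{t_{-s}}^*\big),\qquad t_s\in(\mathbb R^n)^{\otimes|s|},\qquad \|T\|_1:=\sum_{s\in\mathbb Z}\|t_s\|<\infty.$$
These are multi-Toeplitz operators in the sense of [3]. The coefficients are determined by $T\mathbf 1$ and $T^*\mathbf 1$, and $\|T\|_{\rm op}\le\|T\|_1$. Put $\tau(T)=t_0$ and $\|T\|_\infty=\sup_s\|t_s\|$.

If $x,y$ are homogeneous and $\deg x\le\deg y$, then $L_x^*L_y=L_{y'}$ with $y'=L_x^*y$, and $\|y'\|\le\|x\|\|y\|$. Expanding into levels gives
$$\|L_x^*TL_y\|_p\le\|x\|_1\|T\|_p\|y\|_1,\qquad p\in\{1,\infty\}. \tag{3}$$
If $T\ge0$, then Cauchy–Schwarz gives $\|t_s\|^2=\langle T\mathbf 1,t_s\rangle\le\tau(T)\|t_s\|$. Thus $\|T\|_\infty=\tau(T)$ for positive $T$.

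For a random $x\in\mathcal W$ with $\mathbb E\|x\|_1^2<\infty$, define
$$\mathcal E_x(T)=\mathbb E[L_x^*TL_x].$$
Let $\mathcal C\subset\mathcal T$ be the set of all operators $\mathcal E_f(I)$, where $f$ is such a random element. The quadratic form of $\mathcal E_f(I)$ is $b\mapsto\mathbb E\|fb\|^2$, and $\tau(\mathcal E_f(I))=\mathbb E\|f\|^2$. Each $\mathcal E_x$ preserves $\mathcal C$ and the operator order. For nonzero $T\in\mathcal C$ put
$$q(T)=\|T\|_1/\tau(T)\ge1.$$

**Averaging over a Corner.** Let $u,w$ be linearly independent unit vectors. Put $U=L_u$, $W=L_w$, $\kappa=\langle u,w\rangle$ and $\gamma=(1-|\kappa|)/(1+|\kappa|)$. Define
$$\mathcal K_K(T)=\frac1K\sum_{m=1}^K W^{*K}U^{*m}\,T\,U^mW^K .$$
Let $\mathcal K_\infty$ be the bounded linear map on $\mathcal T$ that commutes with taking adjoints and satisfies
$$\mathcal K_\infty(L_t)=\kappa^s\langle t,u^s\rangle W^s\qquad\text{for $t$ homogeneous of degree $s\ge0$.}$$

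**Lemma 3.1.**
1. *There are numbers $\eta_K\to0$ such that $\|(\mathcal K_K-\mathcal K_\infty)T\|_p\le\eta_K\|T\|_p$ for all $T\in\mathcal T$ and $p\in\{1,\infty\}$.*
2. *If $T\ge0$, then $\mathcal K_\infty(T)\ge\gamma\,\tau(T)I$ and $\|\mathcal K_\infty(T)\|_1\le\tau(T)/\gamma$.*

*Proof.* (1) Both maps fix $I$, commute with adjoints and preserve the index $s$. It therefore suffices to treat $T=L_t$, where $t$ is a unit tensor of degree $s\ge1$, uniformly in $s$. Fix $1\le j\le K$ and split the sum over $m$ into three ranges.

If $m\ge s$, then $U^{*m}L_tU^m=\langle t,u^s\rangle U^s$ and $W^{*K}U^sW^K=\kappa^sW^s$. So the $m$-th term equals $\mathcal K_\infty(L_t)$.

There are fewer than $j$ terms with $s-j<m<s$. Each differs from $\mathcal K_\infty(L_t)$ by at most $2$.

If $m\le s-j$, put $y=U^{*m}t$. The $m$-th term is left multiplication by $W^{*K}(y\,u^mw^K)$, whose norm is at most $\|W^{*j}y\|$. Split $y$ into $U^jU^{*j}y$ and an orthogonal remainder. Since $W^{*j}U^j=\kappa^jI$, we get
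$$\|W^{*j}y\|\le|\kappa|^j+\big(\|U^{*m}t\|^2-\|U^{*(m+j)}t\|^2\big)^{1/2}.$$
The differences in brackets telescope, and their sum over $m$ is at most $j$. Moreover, $\mathcal K_\infty(L_t)$ has norm at most $|\kappa|^j$ whenever this range is nonempty.

By Cauchy–Schwarz, the total error is at most $2j/K+2|\kappa|^j+\sqrt{j/K}$. Take $j=\lfloor\sqrt K\rfloor$.

(2) The sequence $c_s=\langle t_s,u^{|s|}\rangle$ is positive definite, because $c_{i-j}=\langle Tu^j,u^i\rangle$. It is therefore the Fourier sequence of a positive measure of mass $\tau(T)$. The operator $\mathcal K_\infty(T)$ is the Toeplitz operator of the isometry $W$ with symbol $\sum_s\kappa^{|s|}c_se^{is\theta}$. This symbol is a Poisson integral of the measure, so it is at least $\gamma\tau(T)$. The norm bound follows from $|c_s|\le\tau(T)$. ∎

**Entering and Leaving a Corner.** We will not be able to produce the powers $u^m$ and $w^K$ themselves, only their products with a series that is bounded below on an arc. Such a series can nearly annihilate a vector. The next lemma shows that one optional step in another direction repairs this.

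**Lemma 3.2.** *Let $w$ be a unit vector, let $v\notin\mathbb Rw$, and let $0<\omega<1$. There is $\sigma>0$ with the following property. If $\phi$ is a real power series with summable coefficients, and $|\phi|\ge\frac12$ on an arc of the unit circle of normalized length $\omega$, then for all $b\in\mathcal F$,*
$$\|\phi(w)b\|^2+\|\phi(w)e^vb\|^2\ge\sigma\|b\|^2,\qquad \|b\,\phi(w)\|^2+\|b\,e^v\phi(w)\|^2\ge\sigma\|b\|^2.$$

*Proof.* By reversal it suffices to prove the first inequality. Choose a unit vector $a\perp w$ with $\langle a,v\rangle\ne0$.

Put $E_m=\sum_{j\ge m}v^{j-m}/j!$, so that $E_0=e^v$ and
$$L_a^*(E_mb)=\tfrac1{m!}L_a^*b+\langle a,v\rangle E_{m+1}b.$$
By induction, $\|E_mb\|\le C_m(\|L_a^*b\|+\|L_a^*(e^vb)\|)$ for every $m\ge1$. For large $m$ the element $E_m$ is invertible in $\mathcal W$, because $\|m!E_m-\mathbf 1\|_1\to0$. Hence, for some $c>0$,
$$\|L_a^*b\|^2+\|L_a^*(e^vb)\|^2\ge c\|b\|^2. \tag{4}$$

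Next, write $b$ as an orthogonal sum $\sum_jw^jb^{(j)}$ with $b^{(j)}\in\ker L_w^*$. Then $L_a^*b=L_a^*b^{(0)}$. For $\delta>0$, apply (2) to each coordinate in an orthonormal basis of $\ker L_w^*$. This gives
$$\|\phi(w)b\|^2+\delta\|b\|^2=\int_{\mathbb T}(|\phi|^2+\delta)\Big\|\sum_je^{ij\theta}b^{(j)}\Big\|^2\ge\tfrac14\delta^{1-\omega}\|b^{(0)}\|^2\ge\tfrac14\delta^{1-\omega}\|L_a^*b\|^2 .$$
Add this inequality for $b$ and for $e^vb$, and use (4). The claim follows with $\sigma=\frac c4\delta^{1-\omega}-\delta(1+e^{2|v|})$, which is positive for small $\delta$. ∎

**Building a Corner from Steps.** The following lemma is proved in Appendix A.

**Lemma 3.3.** *For every $\ell>0$ there are $B<\infty$ and $\omega\in(0,1)$ such that, for every $\epsilon>0$, some real power series $\phi$ has the following properties.*
1. *$\|\phi\|_1\le B$, and $|\phi|\ge\frac12$ on an arc of normalized length $\omega$.*
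2. *For every $m\ge0$, the series $z^m\phi(z)$ is within $\epsilon$, in the norm $\|\cdot\|_1$, of a real polynomial in $e^{\ell z}$.*

The three lemmas combine as follows.

**Theorem 3.4 (Harnack inequality).** *Let $v_1,v_2\in\mathbb R^n$ be linearly independent. There is $\delta>0$, and for every $\Lambda>0$ there is $C<\infty$, such that the following holds. Suppose that $T\in\mathcal C$ is nonzero and that $z_1,z_2\in\mathcal W$ satisfy*
$$\|z_i-e^{v_i}\|_1\le\delta,\qquad L_{z_i}^*TL_{z_i}\le\Lambda T\qquad(i=1,2).$$
*Then $T\ge(4q(T))^{-C}\,\tau(T)\,I$.*

*Proof.* Write $v_1=\ell_1u$ and $v_2=\ell_2w$, with unit vectors $u,w$ and $\ell_i>0$. Take $\phi_1,\phi_2$ from Lemma 3.3 for $\ell_1,\ell_2$. The parameters $\epsilon$ and $K$ will be fixed below.

*Step 1: an ideal corner.* Choose $o\in\{\mathbf 1,e^{v_2}\}$, $o'\in\{\mathbf 1,e^{v_1}\}$ and $m\in\{1,\dots,K\}$ independently and uniformly. Put
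$$x=o\,\phi_1(u),\qquad y=\phi_2(w)\,o',\qquad g_0=x\,u^mw^Ky.$$
Then $\mathcal E_{g_0}=\mathcal E_y\mathcal K_K\mathcal E_x$. By Lemmas 3.2 and 3.3, there are $0<\sigma\le1\le B$, depending only on $v_1,v_2$, such that
$$\|x\|_1,\|y\|_1\le B,\qquad \mathcal E_y(I)\ge\sigma I,\qquad \tau(\mathcal E_xS)\ge\sigma\tau(S)\quad(S\in\mathcal C).$$
Let $\mathcal P=\mathcal E_y\mathcal K_\infty\mathcal E_x$, $c=\gamma\sigma^2$ and $A=B^4/\gamma$. Item 2 of Lemma 3.1 and (3) give
$$\mathcal PS\ge c\,\tau(S)I,\qquad\|\mathcal PS\|_1\le A\,\tau(S)\qquad(S\in\mathcal C). \tag{5}$$
Put $q_0=1+4A/c$ and $\eta=c/(4q_0)$. None of these constants depends on $\epsilon$ or $K$.

*Step 2: approximation.* Fix $K$ with $B^4\eta_K\le\eta/2$. By Lemma 3.3, $\phi_1(u)u^m$ is within $\epsilon$ of a polynomial in $e^{v_1}$, and $w^K\phi_2(w)$ is within $\epsilon$ of a polynomial in $e^{v_2}$.

Choose first $\epsilon$ and then $\delta$ small enough. We obtain a random noncommutative polynomial $P$, taking finitely many values, such that $g=P(z_1,z_2)$ satisfies $\|g-g_0\|_1\le\eta/(6B^2)$ whenever $\|z_i-e^{v_i}\|_1\le\delta$. Both $P$ and $\delta$ depend only on $v_1,v_2$. By (3),
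$$\|(\mathcal E_g-\mathcal P)S\|_p\le\eta\|S\|_p,\qquad p\in\{1,\infty\}. \tag{6}$$

*Step 3: iteration.* Let $S\in\mathcal C$ be nonzero. By (5), and by (6) with $p=\infty$,
$$\tau(\mathcal E_gS)\ge(c-\eta)\tau(S)\ge\tfrac c2\,\tau(S).$$
Using (6) with $p=1$ as well, we get
$$q(\mathcal E_gS)\le\frac{2A}c+\frac12q(S),\qquad \mathcal E_gS\ge\big(c-\eta\,q(S)\big)\tau(S)I .$$
Let $N=\lceil\log_2q(T)\rceil$. The first of these inequalities gives $q(\mathcal E_g^NT)\le q_0$. The second then gives
$$\mathcal E_g^{N+1}T\ge(c/2)^{N+1}\tau(T)I.$$

On the other hand, each $L_{z_i}$ has norm at most $\sqrt\Lambda$ for the seminorm $\langle Tb,b\rangle^{1/2}$. Hence $\mathcal E_gT\le\Lambda'T$, where $\Lambda'\ge1$ depends only on $\Lambda$ and $P$. Since $\mathcal E_g$ preserves order, $\mathcal E_g^{N+1}T\le(\Lambda')^{N+1}T$. As $N+1\le\log_2(4q(T))$, the theorem holds with $C=\log_2(2\Lambda'/c)$. ∎

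## 4 Entropy Rates for Time Series

**Theorem 4.1.** *Let $(\xi_i)$ be a stationary sequence in $\mathbb R^n$ satisfying (A1) and (A2). Let $H_k$ denote either $H_k^{\rm left}$ or $H_k^{\rm right}$.*

1. *The limit $h=\lim_k\frac1k\log(1+H_k)$ exists, is finite, and is the same for both sides.*
2. *If the support of $\xi_0$ is not contained in a line through the origin, then there is $C<\infty$ such that*
$$k^{-C}V_k\le1+H_k\le V_k\qquad(k\ge2).$$
*In particular, $h=\lim_k\frac1k\log V_k$.*
3. *If the steps are independent, then $\log(1+H_k)=hk+O(\log k)$.*

*Proof.* For steps on a line, items 1 and 3 follow from Proposition 2.1. So assume that the support contains linearly independent vectors $v_1,v_2$. Put $T_k=\mathcal E_{\Phi_k}(I)$, so that $\tau(T_k)=V_k$.

(2) We first bound $q(T_k)$. The sum of the norms of the levels of $\Phi_k$, with weight $r^m$ on level $m$, is at most $e^{r(|\xi_1|+\dots+|\xi_k|)}$. Splitting $\Phi_k$ at level $D$ and using (A2), we get
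$$\|T_k\|_1\le\mathbb E\|\Phi_k\|_1^2\le2(D+1)V_k+2r^{-2D}M^k.$$
Take $D$ to be a large multiple of $k$. Since $V_k\ge1$, this gives
$$q(T_k)\le C_1k. \tag{7}$$

Next we check the hypothesis of Theorem 3.4. Let $N_i$ be a ball around $v_i$ on which $\|e^v-e^{v_i}\|_1\le\delta$. Put $p_i=\mathbb P(\xi_0\in N_i)>0$ and $z_i=\mathbb E[e^{\xi_0}\mid\xi_0\in N_i]$. For $b\in\mathcal F$,
$$\mathbb E\|\Phi_kz_ib\|^2\le\frac1{\varepsilon p_i}\,\mathbb E\|\Phi_{k+1}b\|^2\le\frac M{\varepsilon p_i}\,\mathbb E\|\Phi_kb\|^2 .$$
The first inequality uses Jensen's inequality and (A1). The second uses $\|\Phi_{k+1}b\|\le e^{|\xi_1|}\|e^{\xi_2}\cdots e^{\xi_{k+1}}b\|$, together with (A2) and stationarity.

Thus Theorem 3.4 applies to $T_k$, with $\Lambda$ independent of $k$. Put $\alpha_k=\inf_{\|b\|=1}\langle T_kb,b\rangle$. By (7), and because $\|b\|\ge1$ on $\mathcal H^\star$,
$$k^{-C}V_k\le\alpha_k\le1+H_k^{\rm right}\le V_k\qquad(k\ge2). \tag{8}$$
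Reversing words shows that $H_k^{\rm left}$ is the right entropy of the reversed sequence. That sequence satisfies (A1) and (A2) and has the same $V_k$. This proves the bound on both sides.

(1) By (A1), $\alpha_{k+l}\ge\varepsilon\alpha_k\alpha_l$. Fekete's lemma shows that $\frac1k\log\alpha_k$ converges, and the limit $h$ is finite because $V_k\le M^k$. By (8), $\frac1k\log V_k\to h$. The inequalities of item 2 now give the same limit for both entropies.

(3) For independent steps, $\alpha_k$ is supermultiplicative and $\|T_k\|_{\rm op}$ is submultiplicative. By (7), $V_k\le\|T_k\|_{\rm op}\le C_1kV_k$, so both sequences have growth rate $h$. Hence $\alpha_k\le e^{hk}\le\|T_k\|_{\rm op}$. Both ends are within a polynomial factor of $1+H_k$. ∎

For independent steps the left and right entropies are equal for every $k$, by symmetry. In that case the content of the theorem is the existence and the value of the rate. It has the following consequence for the practice, used in [1], of adding time as a coordinate.

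**Corollary 4.2.** *Let $\xi_i$ be independent, identically distributed, non-constant real random variables satisfying (A2). Put $\Psi(s)=\log\mathbb Ee^{s\xi_0}$. Let $h(a)$ be the entropy rate of the planar time series with steps $(a,\xi_i)$. Then, for every $a\neq0$,*
$$h(0)=\int_{\mathbb T}\Psi(2\cos\theta)<\max_{|s|\le2}\Psi(s)\le h(a).$$
*For standard Gaussian steps, $h(0)=1$ and $h(a)\ge2$.*

*Proof.* The equality is Proposition 2.1. The strict inequality holds because $\Psi$ is continuous and non-constant on $[-2,2]$. For $a\ne0$, item 2 of Theorem 4.1 applies, and projecting onto the second coordinate gives $V_k\ge\int_{\mathbb T}e^{k\Psi(2\cos\theta)}$. ∎

**An Arrow of Time.** The Shannon entropy rate of every stationary finite-valued sequence is invariant under reversal. The corresponding statement for tracks is false, so Theorem 4.1 needs an assumption such as (A1).

**Theorem 4.3.** *For every $\delta>0$ there is a stationary ergodic sequence in $\mathbb R^2$, taking three values, such that*
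$$\liminf_{k\to\infty}\tfrac1k\log(1+H_k^{\rm left})\ge\tfrac1\pi-\delta,\qquad\limsup_{k\to\infty}\tfrac1k\log(1+H_k^{\rm right})\le\delta .$$

*Proof.* Fix $\beta>1$ and an integer $G\ge2$, and put $\epsilon=(1+\beta)/G$. A *block of size $m\ge1$* consists of $Gm$ zero steps, then $m$ steps $e_1$, then $m$ steps $\beta e_2$, then $Gm$ zero steps.

Concatenate independent blocks whose sizes have probabilities proportional to $e^{-2\beta m}$, and take the stationary version of this renewal process. It is ergodic. A block of size $m$ starts at a given time with probability $ce^{-2\beta m}$, and $\mathbb E|\xi_0|\le\epsilon/2$. The constants below may depend on $\beta$ and $G$.

*The left entropy.* Let $b\in\mathcal F$. Since $\|b\|\le e^{|\xi_1|+\dots+|\xi_k|}\|b\,\Phi_k\|$, Jensen's inequality gives
$$\mathbb E\|b\,\Phi_k\|^2\ge e^{-\epsilon k}\|b\|^2. \tag{9}$$
Let $m=\lfloor k/2\rfloor\ge1$. The signature $\Phi_k$ takes each of the values $e^{me_1}e^{m\beta e_2}$ and $e^{(m-1)e_1}e^{m\beta e_2}$ with probability at least $ce^{-2\beta m}$. Taking their difference gives
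$$\mathbb E\|b\,\Phi_k\|^2\ge\tfrac c2e^{-2\beta m}\|x\,e^{m\beta e_2}\|^2,\qquad x=b\,e^{(m-1)e_1}(e^{e_1}-\mathbf 1).$$
Every word in $x$ ends in $e_1$, so $\|x\,e^{m\beta e_2}\|=\|x\|\,\|e^{m\beta e_2}\|$. Also $\|e^{m\beta e_2}\|^2=\int_{\mathbb T}e^{2m\beta\cos\theta}\ge c'm^{-1/2}e^{2\beta m}$. Therefore
$$\mathbb E\|b\,\Phi_k\|^2\ge c''k^{-1/2}\|x\|^2. \tag{10}$$
Average (9) and (10), project onto $\mathbb Re_1$, and apply (2). Since $e^z-1$ has no zero on the unit circle,
$$\log(1+H_k^{\rm left})\ge\int_{\mathbb T}\max\{-\epsilon k,\ 2(m-1)\cos\theta\}-O(\log k)\ge\Big(\frac1\pi-\frac\epsilon2\Big)k-O(\log k).$$

*The right entropy.* Call a block *active* if one of its nonzero steps falls in $\{1,\dots,k\}$. If at least two blocks are active, then each of them has one of its two runs of zeros entirely inside this window. Their sizes then sum to at most $k/G$, so the track has length at most $\epsilon k$. The same bound holds if no block is active. In both cases $\|\Phi_kb\|^2\le e^{2\epsilon k}\|b\|^2$.

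If exactly one block is active, then $\Phi_k=e^{ie_1}e^{j\beta e_2}$ with $0\le i,j\le k$. Put $\mu=\max(i,j)$. A given pair $(i,j)$ occurs in this way with probability at most
$$\sum_{m\ge\mu}(k+2m)ce^{-2\beta m}\le Cke^{-2\beta\mu}.$$
For $b=\phi(e_2)$ we then have $\|\Phi_kb\|^2\le e^{2i}\int_{\mathbb T}e^{2j\beta\cos\theta}|\phi|^2$. Moreover,
$$i+j\beta\cos\theta-\beta\mu\le k\,(1-\beta+\beta\cos\theta)^+.$$
Summing over all cases gives
$$\mathbb E\|\Phi_k\phi(e_2)\|^2\le\int_{\mathbb T}\Big(e^{2\epsilon k}+C'k^3e^{2k(1-\beta+\beta\cos\theta)^+}\Big)|\phi|^2 .$$
The positive part in the exponent is at most $1$, and it vanishes unless $\cos\theta>1-1/\beta$. By (2), the upper rate is at most $2\epsilon+\frac2\pi\arccos(1-1/\beta)$. Take first $\beta$ and then $G$ large. ∎

## 5 Brownian Motion

Let $\Phi_t$ be the Stratonovich signature of a standard Brownian motion $B$ in $\mathbb R^n$ over $[0,t]$, and put $V_t=\mathbb E\|\Phi_t\|^2$. Reversing words preserves the law of $\Phi_t$, so (1) defines a single entropy $H_t$.

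For $n=1$, formula (2) gives $1+H_t=e^t$, while $V_t$ grows at rate $2$. The Bayes act is $\exp(te_1^2/2)$, which diverges as $t\to\infty$. Higher dimensions behave differently.

**Theorem 5.1.** *Let $n\ge2$. There are positive constants $\lambda_n,c_n,c_n',\delta_n$ such that the following hold.*

1. *As $t\to\infty$,*
$$1+H_t=c_ne^{\lambda_nt}\big(1+O(e^{-\delta_nt})\big),\qquad V_t=c_n'e^{\lambda_nt}\big(1+O(e^{-\delta_nt})\big).$$
2. *The exponent satisfies*
$$\tfrac12\big(n+1+\sqrt{n^2+1}\big)\le\lambda_n\le1+\sqrt{n^2-n+1}.$$
*In particular, $2.61<\lambda_2<2.74$ and $\lambda_n=n+\frac12+O(1/n)$.*
3. *The left and right Bayes acts each converge on every tensor level as $t\to\infty$.*

*Proof.* Put $\mathbf q=\frac12\sum_ie_i^2$. We use two known facts. First, Brownian motion with drift $v$ has expected signature $\exp(t(v+\mathbf q))$. This is a linear image of Fawcett's formula for time-augmented Brownian motion [13]. Second, every coordinate of $\Phi_t$ on level $m$ has second moment at most $(2t)^m/m!$ [9, (3.2)]. In particular $\mathbb E\|\Phi_t\|_1^2<\infty$, so $T_t=\mathcal E_{\Phi_t}(I)$ lies in $\mathcal C$.

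*Step 1: the generator.* Put $D_iT=L_{e_i}^*T+TL_{e_i}$. By (3), $D_i$ has norm at most $2$ on $\mathcal T$. The shuffle identity for signatures gives
$$L_{\Phi_t}^*L_{\Phi_t}=\sum_{m\ge0}\ \sum_{i_1,\dots,i_m}\Phi_t^{i_1\cdots i_m}\,D_{i_m}\cdots D_{i_1}I .$$
The moment bound allows us to take expectations term by term. With $Q=L_{\mathbf q}$, we obtain
$$T_t=e^{t\mathcal G}I,\qquad \mathcal GT=\tfrac12\sum_iD_i^2T=Q^*T+TQ+\sum_iL_{e_i}^*TL_{e_i}.$$
The last sum multiplies $I$ by $n$ and cyclically permutes the tensor factors of every other coefficient. Hence
$$\mathcal GT=(n-1)\tau(T)I+\mathcal G_0T.$$
Here $\mathcal G_0$ is a sum of three maps that shift the index $s$ by $-2$, $0$ and $2$. Their norms are at most $\sqrt n/2$, $1$ and $\sqrt n/2$.

*Step 2: the exponent.* For $|z|>1+\sqrt n$, define
$$R(z)=\tau\big((z-\mathcal G_0)^{-1}I\big)=\sum_{j\ge0}r_jz^{-j-1},\qquad r_j=\tau(\mathcal G_0^jI).$$
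The description of $\mathcal G_0$ gives $r_j\le\int_{\mathbb T}(1+\sqrt n\cos\theta)^j$.

For a lower bound, note that $\mathcal G_0$ preserves the set of operators whose coefficients have nonnegative coordinates. With $S=Q+Q^*$, we have
$$\mathcal G_0I=I+S,\qquad\mathcal G_0S=\tfrac n2I+S+Q^2+Q^{*2}.$$
So $r_j$ is at least the top left entry of $\begin{pmatrix}1&n/2\\1&1\end{pmatrix}^j$. For real $z>1+\sqrt n$, the two bounds give
$$\frac{z-1}{(z-1)^2-n/2}\le R(z)\le\frac1{\sqrt{(z-1)^2-n}}.$$
The left side equals $1/(n-1)$ at $z=\frac12(n+1+\sqrt{n^2+1})$, and this point exceeds $n+\frac12>1+\sqrt n$. The right side equals $1/(n-1)$ at $z=1+\sqrt{n^2-n+1}$. Since $R$ is strictly decreasing, the equation
$$(n-1)R(\lambda_n)=1$$
has a unique solution in $(1+\sqrt n,\infty)$. It satisfies the bounds in item 2.

*Step 3: convergence of $T_t$.* For large $|z|$,
$$(z-\mathcal G)^{-1}I=\frac{(z-\mathcal G_0)^{-1}I}{1-(n-1)R(z)},$$
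and the right side is meromorphic in $|z|>1+\sqrt n$. The pole at $\lambda_n$ is simple because $R'(\lambda_n)<0$.

There is no other pole with $|z|\ge\lambda_n$. Indeed, $r_0=1$ and $r_j\ge0$, so $\operatorname{Re}R(z)<R(\lambda_n)$ at every such point. Since poles are isolated, there is also no other pole with $|z|\ge\lambda_n-\delta_n$, for some $\delta_n>0$. Moving the Cauchy contour for $e^{t\mathcal G}I$ to the circle of that radius gives
$$\|e^{-\lambda_nt}T_t-T_\infty\|_1=O(e^{-\delta_nt}), \tag{11}$$
where $T_\infty$ is a positive multiple of $(\lambda_n-\mathcal G_0)^{-1}I$. In particular $\tau(T_\infty)>0$. This proves the claim about $V_t$ and shows that $q(T_t)$ is bounded.

*Step 4: invertibility of the limit.* For small $s>0$ and $i=1,2$, let $\psi_i=\exp(B_s^i/s-1/(2s))$. By Girsanov's theorem,
$$z_i:=\mathbb E[\psi_i\Phi_s]=\exp(e_i+s\mathbf q).$$
Fix $s$ so small that $\|z_i-e^{e_i}\|_1\le\delta$, with $\delta$ from Theorem 3.4. Cauchy–Schwarz and the independence of increments give
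$$L_{z_i}^*T_tL_{z_i}\le\mathbb E[\psi_i^2]\,T_{t+s}\le\mathbb E[\psi_i^2]\,\mathbb E\|\Phi_s\|_1^2\;T_t .$$
Since $q(T_t)$ is bounded, Theorem 3.4 yields $T_t\ge c\,\tau(T_t)I$ with $c>0$ independent of $t$. So $T_\infty$ is positive and invertible.

For a positive invertible $T$, the minimum of $\langle Tb,b\rangle$ over $b$ with constant term $1$ is $1/\langle T^{-1}\mathbf 1,\mathbf 1\rangle$. It is attained only at $b=T^{-1}\mathbf 1/\langle T^{-1}\mathbf 1,\mathbf 1\rangle$. Thus (11) gives item 1, and it shows that the minimizers converge in $\mathcal F$. Inversion in $\mathcal H^\star$ is polynomial on each level, so the right Bayes acts converge. The left Bayes acts are their reversals. ∎

**Remark 5.2.** For Brownian motion, the polynomial factor of Theorem 4.1 is thus replaced by a constant. The same holds under the hypotheses of item 2 of that theorem whenever $q(T_k)$ is bounded. We do not know whether $q(T_k)$ is bounded for every random walk covered by that item.

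## Appendix A: Polynomials in an Exponential

*Proof of Lemma 3.3.* Let $\mathcal A$ be the complex Banach algebra of power series in $z$ with summable coefficients. Let $\mathcal B\subset\mathcal A$ be the closure of the polynomials in $e^{\ell z}$. The spectrum of $e^{\ell z}$ in $\mathcal A$ is $\{e^{\ell z}:|z|\le1\}$.

The function
$$F(\zeta)=\frac{\ell}{1-e^{-\ell\zeta}}-\frac1\zeta$$
is holomorphic except at the nonzero multiples of $2\pi i/\ell$. The disc $\{1-z:|z|\le1\}$ meets the imaginary axis only at $0$. So there is a neighbourhood $O$ of $1$ on which $\zeta\mapsto F(\zeta-z)$ is a continuous map into $\mathcal A$. Shrink $O$ so that $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|<\pi/\ell$ on $O$.

Let $\zeta\in O$ with $|\zeta|>1$. For $s\ge0$ and $j\in\mathbb Z$, the point $\zeta+s+2\pi ij/\ell$ has modulus greater than $1$. Hence the ray $\{e^{\ell(\zeta+s)}:s\ge0\}$ joins $e^{\ell\zeta}$ to infinity without meeting the spectrum. On the unbounded component of the resolvent set, the resolvent of an element lies in the closed unital algebra that the element generates. Therefore
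$$\frac1{\zeta-z}+F(\zeta-z)=\frac{\ell e^{\ell\zeta}}{e^{\ell\zeta}-e^{\ell z}}\in\mathcal B. \tag{12}$$

Choose a smooth, real, even function $\chi(\theta)$ that equals $1$ on an arc of normalized length $\omega>0$ and has compact support in $\{\theta:e^{i\theta}\in O\}$. In (12), put $\zeta=\rho e^{i\theta}$, multiply by $\zeta e^{im\theta}\chi(\theta)$, average over $\theta$, and let $\rho\downarrow1$. We obtain $\psi_m+\epsilon_m\in\mathcal B$, where
$$\psi_m=\sum_{j\ge0}\hat\chi(j-m)z^j,\qquad\epsilon_m=\int_{\mathbb T}e^{i(m+1)\theta}\chi(\theta)F(e^{i\theta}-z).$$
By the Riemann–Lebesgue lemma for continuous $\mathcal A$-valued functions, $\|\epsilon_m\|_1\to0$.

Put $B=\sum_j|\hat\chi(j)|$ and $d_N=\sum_{j<-N}|\hat\chi(j)|$, so that $d_N\to0$. For all $m\ge0$ and all $\theta$,
$$\|\psi_N\|_1\le B,\qquad|\psi_N(e^{i\theta})-e^{iN\theta}\chi(\theta)|\le d_N,\qquad\|z^m\psi_N-\psi_{N+m}\|_1\le d_N .$$
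Thus $\phi=\psi_N$ has the required properties for large $N$. Both $\phi$ and $e^{\ell z}$ have real coefficients, so the approximating polynomials may be replaced by their real parts. ∎
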